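# Reaching the Directed Cut Bound for the Steiner Problem Is as Hard as High-Accuracy Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual-ascent and primal-dual algorithms for the Steiner problem in networks are fast, and their lower bounds are usually close to the value of the directed cut relaxation. We ask what it would cost to reach this value on every instance.

Consider a linear program over the unit cube with $N$ nonzeros and $\beta$-bit data, where $\beta\ge\log_2N$. We reduce the problem of deciding its feasibility, up to an error of $2^{-\beta}$, to finding the optimal cost of a Steiner instance with $O(N\beta^2)$ edges *on which the relaxation has no integrality gap*. Hence every valid lower bound that is never worse than the relaxation is as hard to compute as this feasibility problem, whatever method produces it.

For the value of the relaxation itself, three terminals and unit costs suffice. Deciding whether this value is at most 48 is P-complete, and it is equivalent to exact linear programming feasibility under linear-time reductions. Finally, reaching the bound with $r$ terminals and $e$ edges in time $O(er^{1-\delta})$ would give a subquadratic algorithm for orthogonal vectors.

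**Keywords:** Steiner problem; directed cut relaxation; lower bound; dual-ascent; linear programming; fine-grained reduction

## 1 Introduction

In the Steiner problem in networks, one looks for a cheapest tree that contains a given set of terminals of a weighted graph. Exact algorithms for this $\mathcal{NP}$-hard problem depend on lower bounds that are both good and cheap. The standard source of such bounds is the directed (or bidirected) cut relaxation $LP_C$. Its value is very close to the optimum on benchmark instances, and its integrality gap is now known to be below two [3, 14].

Since solving $LP_C$ is expensive, one usually settles for a feasible dual solution built by an ascent method. Wong's algorithm [21] does this in time $O(e^2)$. Polzin and Vahdati Daneshmand [15] gave a primal-dual algorithm with running time $O(re\log n)$, a guaranteed ratio of two, and average gaps of up to about two percent. They also asked whether some efficient strategy always reaches the value of $LP_C$. They excluded the variants of Wong's algorithm that change only the order and the size of its steps. They pointed out, however, that classical complexity theory presents no obstacle, because the relaxation is solvable in polynomial time.

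In this paper we exhibit an obstacle that applies to all algorithms. Two tasks must be distinguished. One is to compute the value of $LP_C$. The other, which is what an exact algorithm needs, is to compute *any* number between this value and the optimum. We call such a number a **strong bound**. The value of every stronger relaxation is an example, such as those with flow-balance or common-flow constraints [16] and the hypergraphic relaxations [5].

Several structured linear programs are known to be as hard as general ones. This was shown for directed two-commodity flow by Itai [12], and with a nearly linear reduction by Ding, Kyng and Zhang [8]. Průša and Werner [17, 18] showed it for the relaxations of several $\mathcal{NP}$-hard problems, including multiway cut and exact set cover. Their result for exact cover, combined with Karp's reduction [13], gives the hardness of the first task for an unbounded number of terminals.

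Results of this kind say nothing about the second task, because a stronger bound can be easier to compute. With three terminals, for instance, three shortest path computations give the optimum itself, while we will see that the relaxation is as hard as any linear program. As far as we know, no reduction from general linear programming to all bounds above a relaxation has been given before.

In section 2, we reduce high-accuracy feasibility of bounded linear programs to Steiner instances without integrality gap (Theorem 3). For polynomially bounded data and inverse polynomial accuracy, the size grows by a factor of $O(\log^2N)$. A strong bound in almost linear time would therefore decide such programs in almost linear time. Even a strong bound within the running time of [15] or [21] would decide them in time $\tilde O(N^2)$. To our knowledge this is beyond present methods, which need matrix multiplication time even for sparse programs [7, 8].

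In section 3, we show that $LP_C$ with three terminals and unit costs is equivalent to exact linear programming feasibility under linear-time reductions (Theorem 6). The number three is best possible, since with two terminals $LP_C$ is a shortest path problem. In section 4, we give evidence that the factor $r$ in the running time cannot be improved polynomially for strong bounds (Theorem 8). Section 5 discusses what remains open.

### Preliminaries

We use the notation of [15]. An instance consists of a connected undirected network $G=(V,E,c)$ with positive costs and a set $R$ of **terminals**, one of which is the root $z_1$. We put $n:=|V|$, $e:=|E|$ and $r:=|R|$, and write $opt$ for the cost of a cheapest Steiner tree. An instance is **quasi-bipartite** if no edge joins two non-terminals.

Each edge $(u,v)$ gives two arcs $[u,v]$ and $[v,u]$ of the same cost. A **Steiner cut** is a vertex set $W$ that contains a terminal but not the root, and $\delta^-(W)$ is the set of arcs entering it. The relaxation is

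$$\boxed{LP_C}\qquad \min\sum_a c_ax_a\quad\text{s.t.}\quad \sum_{a\in\delta^-(W)}x_a\ge1\quad(W\text{ Steiner cut});\qquad x\ge0 .$$

Its value $v(LP_C)$ does not depend on the choice of the root [10].

Given weights $y_W\ge0$ on Steiner cuts, the **load** of an arc is the total weight of the cuts it enters. The weights are **dual feasible** if no load exceeds the cost of its arc. In that case $\sum_Wy_W\le v(LP_C)\le opt$. We call an instance **gap-free** if $v(LP_C)=opt$. On a gap-free instance, the only strong bound is $opt$.

For a vector $\xi$ and an index set $S$, we write $\xi(S):=\sum_{u\in S}\xi_u$. Running times refer to a word RAM, with words of $O(\beta)$ bits when a precision $\beta$ is given. The notation $\tilde O$ hides polylogarithmic factors.

## 2 Gap-Free Instances: A Reduction from Linear Programming

We start from the following problem, which we call $FEAS(N,\beta)$. The input is a system $Aw\le b$ with integer data, where $A$ has at most $N$ rows, $N$ columns and $N$ nonzero entries. All entries of $A$ and $b$ have absolute value below $2^\beta$, and $2\le N\le2^\beta$. The task is to distinguish two cases:

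- The system is **feasible**: it has a solution in the unit cube.
- The system is **far**: every point of the unit cube violates some row by more than $2^{-\beta}$.

Other bounds on the variables can be handled by scaling, and an objective function by binary search. Polynomially bounded programs at inverse polynomial accuracy, as in [8], correspond to $\beta=O(\log N)$.

The difficulty is that the two cases need certificates of different kinds. A feasible system, whose solutions may all be fractional, must give a cheap *tree*. A far system must exclude even cheap *fractional* solutions of $LP_C$.

We therefore write the unknowns in binary and check the rows with adders. The equation of an adder has an integral solution for all integral inputs, and it preserves the represented number even when its bits are fractional.

Call an equation **small** if it has one of the forms

$$\zeta_1+\zeta_2+\zeta_3=\zeta_4+2\zeta_5,\qquad \zeta_1+\zeta_2=\zeta_4+2\zeta_5,\qquad \zeta_1=\zeta_2,\qquad\zeta_1=0,\qquad\zeta_1=1 .$$

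**Lemma 1** From an instance of $FEAS(N,\beta)$ one can construct, in time $O(N\beta^2)$, a system of $O(N\beta^2)$ small equations and a number $\gamma\ge2^{-O(\beta)}$ with the following properties.

(a) In the feasible case, the system has a 0/1 solution.

(b) In the far case, every assignment of values in $[0,1]$ violates some equation by at least $\gamma$.

**Proof:** Let $h:=3\beta+2$ and $H:=2^h-1\ge 2^{3\beta+1}$. For each column $j$, introduce $h$ variables and put $X_j:=\sum_{k<h}2^k\zeta_{jk}$. For each row $i$, form a number $Y_i$ in the same way from $h+2\beta+2$ variables. Consider the equations

$$\sum_jA_{ij}X_j+Y_i=Hb_i+2^{2\beta}.\tag{1}$$

If $w$ is a solution in the unit cube, put $X_j:=\lfloor Hw_j\rfloor$. Rounding changes each row by at most $N2^\beta\le2^{2\beta}$. So the integer $Y_i$ defined by (1) is nonnegative, and it is at most $3\cdot2^{h+2\beta}$. Thus (1) has a 0/1 solution.

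Conversely, suppose that values in $[0,1]$ satisfy all equations (1) up to an error of 1. Then $w:=X/H$ lies in the unit cube and violates no row by more than $(2^{2\beta}+1)/H\le2^{-\beta}$. So in the far case, some equation (1) always has an error greater than 1.

It remains to break (1) into small equations. Introduce a variable with the equation $\zeta=1$, and use it to represent constants. Expand all coefficients in binary and move negative terms to the other side. Each side is now a sum of terms $2^k\zeta$ with $k=O(\beta)$, and there are $O(N\beta^2)$ terms in total.

Treat each side separately, for $k=0,1,2,\ldots$ in turn. While at least two terms have exponent $k$, take three of them, or two if only two remain. Replace them by $2^k\zeta_4+2^{k+1}\zeta_5$ with new variables $\zeta_4,\zeta_5$, and record the corresponding small equation.

A step with three terms lowers the number of terms, and a step with two terms occurs at most once per exponent. Beyond the largest original exponent, the number of terms is at least halved from one exponent to the next. So all exponents remain $O(\beta)$, and $O(N\beta^2)$ equations are recorded altogether. At the end, each side has at most one term per exponent. We equate the variables of equal exponent on the two sides, reading a missing term as 0.

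A 0/1 solution of (1) extends through the recorded equations. It also satisfies the final ones, because binary representations are unique. This proves (a).

Each equation (1) is a linear combination of the small equations. The absolute values of the multipliers sum to at most $2^{K\beta}$ for an absolute constant $K$. So (b) holds with $\gamma:=2^{-K\beta}$. □

Next we pass to an exact cover problem, keeping both properties.

**Lemma 2** In time $O(N\beta^2)$ one can construct a set $U$, a family $\mathcal F$ of nonempty subsets of $U$, and a power of two $\eta$ with $2^{-O(\beta)}\le\eta\le1$. Both $|U|$ and $|\mathcal F|$ are $O(N\beta^2)$, every member of $\mathcal F$ has at most 11 elements, and the following holds.

(a) In the feasible case, some subfamily of $\mathcal F$ is a partition of $U$.

(b) In the far case, every $\lambda\in\mathbb R_{\ge0}^{\mathcal F}$ satisfies $\sum_{u\in U}\big|1-\sum_{S\ni u}\lambda_S\big|\ge\eta$.

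**Proof:** Every equation $F$ from Lemma 1 is an element of $U$. For each variable $\zeta$, list the equations containing it. Two consecutive equations $F,F'$ in this list form a **link** $l$, for which we add two elements $l_0,l_1$ to $U$.

For each equation $F$ and each 0/1 solution $\alpha$ of this single equation, $\mathcal F$ has a set $S(F,\alpha)$. It contains $F$ and one element of every link in which $F$ takes part. For a link $l$ of the variable $\zeta$, this element is $l_{\alpha(\zeta)}$ if $F$ is the first equation of $l$, and $l_{1-\alpha(\zeta)}$ if it is the second. An equation takes part in at most ten links, which gives the size bound. The restrictions of a 0/1 solution of the whole system define a partition, so (a) holds.

For (b), let $\theta$ be the sum in question, and put

$$m_F:=\sum_\alpha\lambda_{S(F,\alpha)},\qquad m_F(\zeta):=\sum_\alpha\alpha(\zeta)\,\lambda_{S(F,\alpha)} .$$

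The element $F$ gives $|m_F-1|\le\theta$. For a link $l$ of $\zeta$ with equations $F,F'$, the element $l_1$ gives

$$|m_F(\zeta)+m_{F'}-m_{F'}(\zeta)-1|\le\theta .$$

Hence $|m_F(\zeta)-m_{F'}(\zeta)|\le2\theta$.

Assign to $\zeta$ the value $\min\{1,m_{F_0}(\zeta)\}$, where $F_0$ is the first equation in its list. This value differs from every $m_F(\zeta)$ by at most $2|U|\theta$. The values $m_F(\cdot)$ satisfy $F$ exactly if $F$ is homogeneous, and up to $\theta$ if $F$ is $\zeta=1$. The absolute values of the coefficients of $F$ sum to at most 6. So our assignment violates no equation by more than $13|U|\theta$.

Lemma 1 now gives $\theta\ge\gamma/(13|U|)$. We obtain $\eta$ by rounding this number down to a power of two. □

The network is that of Karp's reduction [13], with different costs and one additional vertex. This vertex provides a tree that is only slightly more expensive than a partition, and it closes the integrality gap in the far case.

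The terminals are $z_1$ and the elements of $U$. The non-terminals are the members of $\mathcal F$ and one further set $S_0:=U$. With $M:=|U|+1$, the edges and their costs are:

- $(z_1,S)$ with cost $|S|$, for $S\in\mathcal F$;
- $(z_1,S_0)$ with cost $|U|+\eta$;
- $(S,u)$ with cost $M$, for $S\in\mathcal F\cup\{S_0\}$ and $u\in S$.

**Theorem 3** This instance is quasi-bipartite, has $O(N\beta^2)$ edges, and is constructed in time $O(N\beta^2)$. It is gap-free in both cases of $FEAS(N,\beta)$:

$$v(LP_C)=opt=\begin{cases}(M+1)|U|&\text{in the feasible case,}\\ (M+1)|U|+\eta&\text{in the far case.}\end{cases}$$

After multiplication by $1/\eta$, all costs are integers of $O(\beta)$ bits.

**Proof:** Only the displayed equation needs an argument. A tree of the stated cost is given by the partition in the feasible case, and by the star at $S_0$ in the far case.

For a matching dual solution, we choose a vector $\pi\in[-1,1]^U$. In the feasible case, let $\pi:=0$. In the far case, linear programming duality and Lemma 2 give

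$$\max\{\pi(U)\mid \pi\in[-1,1]^U,\ \pi(S)\le0\text{ for all }S\in\mathcal F\}=\min_{\lambda\ge0}\sum_{u\in U}\Big|1-\sum_{S\ni u}\lambda_S\Big|\ge\eta .$$

We take a maximizer and scale it down so that $\pi(U)=\eta$.

For every $u\in U$, give the weight $M$ to the cut $\{u\}$. Give the weight $1+\pi_u\ge0$ to the cut consisting of $u$ and all its neighbors. An arc $[S,u]$ then has load $M$. An arc with head $S$ has load at most

$$|S|+\pi(S)\le c(z_1,S)\le M .$$

Arcs into the root have no load. So the weights are dual feasible, and their sum is $(M+1)|U|+\pi(U)$, as required. □

Thus any strong bound decides $FEAS(N,\beta)$. For $\beta=O(\log N)$, it is enough to have a valid lower bound of at least $(1-N^{-K})\,v(LP_C)$, for a sufficiently large constant $K$. The large costs are needed only to make the instance gap-free:

**Corollary 4** Let $\kappa\ge1$. Suppose that a strong bound can be computed in time $\tilde O(e^\kappa)$ for quasi-bipartite instances with costs in $\{1,\ldots,11\}$. Then $FEAS(N,\beta)$ can be decided in time $\tilde O((N\beta^2)^\kappa)$.

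**Proof:** If some element of $U$ lies in no member of $\mathcal F$, we are in the far case. Otherwise, omit $S_0$ and put $M:=11$. The dual solutions above remain feasible. So $opt=12|U|$ in the feasible case, and $v(LP_C)\ge12|U|+\eta$ in the far case. □

For example, maximum flows and minimum cost flows with polynomially bounded integer data take almost linear time [6]. A strong bound obtained from $e^{o(1)}$ such computations, on networks of size $O(e)$ and with almost linear overhead, would therefore decide $FEAS(N,O(\log N))$ in time $N^{1+o(1)}$.

## 3 Three Terminals: An Equivalence with Linear Programming

We now turn to the value $v(LP_C)$ itself, for $R=\{z_1,z_2,z_3\}$. Fix a reference direction for every edge, and allow flows to be negative. By the max-flow min-cut theorem, $x$ is feasible for $LP_C$ exactly if it supports a unit flow $f$ from $z_1$ to $z_2$ and, separately, a unit flow $g$ from $z_1$ to $z_3$. On an edge $a$, these flows need the capacity $\max\{0,f_a,g_a\}$ in the reference direction and $\max\{0,-f_a,-g_a\}$ in the other. The sum of these two numbers is

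$$\nu_a:=\max\{|f_a|,|g_a|,|f_a-g_a|\},$$

and therefore

$$v(LP_C)=\min_{f,g}\sum_ac_a\nu_a .\tag{2}$$

In particular, replacing an edge of integer cost $c$ by a path of $c$ unit edges does not change $v(LP_C)$.

The two-commodity problem of [8, 12] has capacities and directions with which to control the flows, and (2) has neither. We obtain this control from the costs, by placing the vertices in the plane. The positions act as a dual solution. This geometric view of the dual is due to Chakrabarty, Devanur and Vazirani [4], and Vicari [20] used related embeddings to construct integrality gaps.

Let $B$ be an integer matrix without zero rows or columns, and let $L$ be the sum of the absolute values of its entries. Define

$$\rho(B):=\min\{\|Bw\|_1\mid w\ge0,\ \|w\|_1=1\}.$$

Thus $\rho(B)=0$ exactly if $Bw=0$ has a nonzero nonnegative solution.

**Copies and checks.** For each column $j$, put $k_j:=\sum_i|B_{ij}|$ and create **copies** $u_{j,1},\ldots,u_{j,2k_j}$. Copies with odd index have **class** 1, and the others have class 2. A **check** $C$ has two sides: a set $C^1$ of copies of class 1 and a set $C^2$ of copies of class 2. It expresses that the two sides have equal sums. There are three **rounds** of checks:

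1. The checks $(\{u_{j,2i-1}\},\{u_{j,2i}\})$, for all $j$ and $1\le i\le k_j$.
2. The checks $(\{u_{j,2i+1}\},\{u_{j,2i}\})$, for all $j$ and $1\le i<k_j$.
3. One check for each row $i$. It contains $|B_{ij}|$ copies of each column $j$, on side 1 if $B_{ij}>0$ and on side 2 if $B_{ij}<0$. No copy is used twice in this round, and a side may be empty.

There are $2L$ copies, and each occurs in at most one check per round. The first two rounds join the copies of each column in a chain.

**The network.** Place $z_1$ at $(0,0)$, $z_2$ at $(24,0)$ and $z_3$ at $(0,24)$, and define

$$p(\sigma,\tau):=(4\tau-\sigma+4,\ 4\sigma-\tau+4).$$

Distinct vertices may have the same position. Each copy $u$ of class $\sigma$ has a **source** $s_u$ at $p(\sigma,0)$. Each check $C$ of round $\tau$ has a source $s_C$ at $p(0,\tau)$. There is a **root arc** from $z_1$ to every source.

For $\sigma=1,2$, the check $C$ also has a **gate** $(C,\sigma)$. This is an arc from a new vertex at $p(\sigma,\tau)-(1,1)$ to a new vertex at $p(\sigma,\tau)$. Root arcs and gates are called **joint** arcs.

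Every source has a red route to $z_2$ and a blue route to $z_3$:

- The red route of a copy $u$ of class $\sigma$ passes through the gates $(C,\sigma)$ with $u\in C^\sigma$, in the order of the rounds. Its blue route goes directly to $z_3$.
- The blue route of a check $C$ passes through $(C,1)$ and then $(C,2)$. Its red route goes directly to $z_2$.

We add the connecting arcs that these routes need, and call them **red** and **blue** accordingly. The red routes that leave the same gate of round 3 share one arc to $z_2$.

Let $(\Delta_1,\Delta_2)$ be the position of the head of an arc minus that of its tail. These integer displacements satisfy:

- on joint arcs, $\Delta_1\ge1$ and $\Delta_2\ge1$;
- on red arcs, $\Delta_1>-\Delta_2\ge1$;
- on blue arcs, $\Delta_2>-\Delta_1\ge1$.

Indeed, all points $p(\sigma,\tau)$ that occur have positive coordinates with a sum of at most 23. This settles the arcs at the three terminals. A gate has the displacement $(1,1)$. A red arc leading to a gate has $(4k-1,-k-1)$ for some $k\ge1$, and a blue arc leading to a gate has $(-2,3)$.

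Give each arc the cost $\max\{\Delta_1,0\}+\max\{\Delta_2,0\}$, which is an integer between 1 and 23. Let $G(B)$ be the underlying undirected network, with the arcs as reference directions. It has $O(L)$ edges.

**Lemma 5** For the network $G(B)$,

$$\frac{\rho(B)}{288L^2}\ \le\ v(LP_C)-48\ \le\ \rho(B).$$

If $v(LP_C)=48$, then the values of any optimal solution on the root arcs of the copies $u_{j,1}$ form a nonzero nonnegative solution of $Bw=0$.

**Proof:** For unit flows $f,g$ as in (2), define the **excess** of an arc by

$$\varepsilon_a:=c_a\nu_a-\Delta_1f_a-\Delta_2g_a .$$

By flow conservation, $\sum_a\Delta_1f_a=\sum_a\Delta_2g_a=24$. So the cost of the flows is $48+\varepsilon$, where $\varepsilon:=\sum_a\varepsilon_a$. On joint arcs and red arcs, respectively, we have

$$\varepsilon_a=\Delta_1(\nu_a-f_a)+\Delta_2(\nu_a-g_a),$$
$$\varepsilon_a=(\Delta_1+\Delta_2)(\nu_a-f_a)+(-\Delta_2)\big(\nu_a-(f_a-g_a)\big).$$

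Blue arcs are symmetric to red arcs. In each formula, the two expressions containing $\nu_a$ are nonnegative, and their coefficients are at least 1. A sum of two nonnegative numbers is at least the absolute value of their difference. Hence

$$\varepsilon_a\ge\max\{|f_a-g_a|,-f_a\}\ \text{ (joint)},\qquad\varepsilon_a\ge|g_a|\ \text{ (red)},\qquad\varepsilon_a\ge|f_a|\ \text{ (blue)}.\tag{3}$$

*The upper bound.* Let $w$ attain $\rho(B)$. Put $\xi_u:=w_j$ for every copy $u$ of column $j$, and $\xi_C:=\xi(C^1)$ for every check $C$. Let $Z\ge1$ be the sum of all these values. For each source, send its value divided by $Z$ along its root arc and its red route in $f$. Send the same amount along its root arc and its blue route in $g$.

Root arcs, red arcs and blue arcs then have no excess, and a gate has the excess $|f_a-g_a|$. This is zero except at the second gate of the check of a row $i$, where it equals $|(Bw)_i|/Z$. So $\varepsilon\le\rho(B)$.

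*The lower bound.* Let $f,g$ be optimal. Let $\xi_u$ and $\xi_C$ be the values of $f$ on the root arcs of $s_u$ and $s_C$. These values sum to 1.

Consider a gate $a=(C,\sigma)$. Let $X$ consist of its tail and all vertices that precede the tail on red routes. Apart from blue arcs, the only arcs between $X$ and its complement are $a$ and the root arcs of the copies in $C^\sigma$. Here we use that a gate of round 1 or 2 lies on only one red route. By flow conservation and (3), $|\xi(C^\sigma)-f_a|$ is at most the total excess of the blue arcs incident with $X$.

Similarly, let $Y$ consist of the tail of $a$ and the vertices that precede it on the blue route of $C$. Then $g_a$ differs from the value of $g$ on the root arc of $s_C$ by at most the total excess of the red arcs incident with $Y$. On this root arc and on $a$, the difference between $f$ and $g$ is bounded by (3).

Every vertex lies in at most three of the sets $X$ and at most two of the sets $Y$. So in the sum over all gates, no excess is used more than six times, and we get

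$$\sum_C\big(|\xi(C^1)-\xi_C|+|\xi(C^2)-\xi_C|\big)\le6\varepsilon .\tag{4}$$

Put $\xi_u^+:=\max\{\xi_u,0\}$. By (3), the negative parts of the $\xi_u$ sum to at most $\varepsilon$. Since each copy is in at most three checks, (4) gives

$$\sum_C|\xi^+(C^1)-\xi^+(C^2)|\le9\varepsilon\qquad\text{and}\qquad 1\le4\sum_u\xi_u^++6\varepsilon .$$

If $\varepsilon>1/12$, the lower bound follows from $\rho(B)\le L$. Otherwise $\sum_u\xi_u^+\ge1/8$. Let $w_j$ be the largest value $\xi^+_u$ of a copy of column $j$. As there are $2L$ copies, $\|w\|_1\ge1/(16L)$.

By the checks of rounds 1 and 2, the value $\xi_u^+$ of every copy of $j$ is within $9\varepsilon$ of $w_j$. The checks of round 3 contain $L$ copies in total, so $\|Bw\|_1\le9\varepsilon+9L\varepsilon\le18L\varepsilon$. It follows that $\rho(B)\le288L^2\varepsilon$.

Finally, let $x$ be an optimal solution of cost 48, and let $f,g$ be flows that it supports. Then $\varepsilon=0$, so $f=g\ge0$ on the root arcs. Since costs are positive, $x$ agrees with $f$ there. By (4), these values satisfy all checks, and they do not all vanish on the copies. □

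To pass from general systems to the matrix $B$, we use the standard device of repeated doubling (compare [12, 18]). The **size** of an integer system is the total number of binary digits of its nonzero entries.

**Theorem 6** Consider Steiner instances with three terminals and unit costs.

(a) From an integer system $Aw=b$, $w\ge0$ of size $\Lambda$ one can construct, in time $O(\Lambda)$, an instance with $O(\Lambda)$ edges such that $v(LP_C)\le48$ exactly if the system is feasible. In that case, a solution of the system is given by quotients of coordinates of any optimal solution of $LP_C$.

(b) Conversely, deciding $v(LP_C)\le48$ reduces in linear time to the feasibility of such a system of size $O(e)$. This decision problem is P-complete.

(c) $FEAS(N,\beta)$ reduces in time $O(N\beta^2)$ to approximating $v(LP_C)$ within an additive error of $2^{-K\beta}$ on an instance with $O(N\beta^2)$ edges. Here $K$ is an absolute constant.

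**Proof:** (a) We may assume that $A$ has no zero rows or columns. Every subdeterminant of $(A\,|\,b)$ is bounded in absolute value by the product of the numbers $1+|t|$ over all entries $t$, and hence by $2^\Lambda$. So a feasible system has a basic solution whose coordinates sum to at most $\Lambda2^\Lambda\le4^\Lambda$. Therefore the system is feasible exactly if

$$Aw-bt=0,\qquad\sum_jw_j+s-4^\Lambda t=0$$

has a nonzero solution $(w,s,t)\ge0$. The last equation forces $t>0$ in such a solution, and then $w/t$ solves the original system.

For each unknown $y=y^{(0)}$, introduce unknowns $y^{(k)}$ with the equations $y^{(k)}=2y^{(k-1)}$, up to the highest binary digit in its column. Replace every multiple of $y$ by the signed sum of the $y^{(k)}$ given by the binary expansion of its coefficient. The resulting matrix $B$ has $L=O(\Lambda)$. Apply Lemma 5, and subdivide the edges of $G(B)$ into unit edges.

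(b) The formulation of $LP_C$ with two nonnegative flows has $O(e)$ nonzero entries, each of constant size. The reduction in (a) needs only counters, so it works in logarithmic space. Linear programming feasibility is in P and is P-hard [9].

(c) Take the incidence matrix of the family in Lemma 2, with one row per element, and let $B$ be this matrix with a further column of entries $-1$. Then $L=O(N\beta^2)$, and $\rho(B)=0$ in the feasible case.

In the far case, let $w=(\lambda,t)\ge0$ have norm 1. By Lemma 2 and scaling, $\|Bw\|_1\ge\eta t$. Since all sets are nonempty, also

$$\|Bw\|_1\ge\|\lambda\|_1-|U|t=1-(|U|+1)t .$$

Comparing $t$ with $1/(|U|+2)$, we get $\rho(B)\ge\eta/(|U|+2)$. By Lemma 5, $v(LP_C)\ge48+2^{-O(\beta)}$. □

With three terminals, $O(re\log n)$ is nearly linear. So an algorithm that approximates $v(LP_C)$ within $\epsilon$ in this time, multiplied by a power of $\log(1/\epsilon)$, would decide $FEAS(N,O(\log N))$ in time $\tilde O(N)$.

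The construction also has an unconditional consequence. It shows that growing denominators, a difficulty noted in [15] for one algorithm, are unavoidable for every method that reaches $v(LP_C)$ with a rational dual solution.

**Example 1** Let $B$ describe the equations $w_0=0$ and $w_i=2w_{i-1}$ for $i=1,\ldots,k$. Their only solution is zero, so $\rho(B)>0$. The vector with $w_i=2^i$ shows that $\rho(B)\le2^{-k}$. We obtain an instance with three terminals and $O(k)$ unit edges for which

$$48<v(LP_C)\le48+2^{-k}.$$

Every common denominator of a rational optimal solution, primal or dual, is therefore at least $2^k$.

## 4 Many Terminals: A Reduction from Reachability

The running time $O(re\log n)$ of [15] corresponds to one search of the network per terminal. We show that gap-free instances can encode a problem for which one search per terminal is also the natural algorithm.

Let $D$ be a digraph whose vertices are divided into a nonempty set $V_0$ of starts, a set $V_1$ of inner vertices, and a set $V_2$ of $s\ge1$ targets. No arc leaves a target. Every vertex has an integer level $\ell\ge0$, which is zero exactly on $V_0$ and increases strictly along arcs. Every start $a$ has a weight $q(a)\in\{0,\ldots,s\}$. Let $\mu(a)$ be the number of targets that cannot be reached from $a$, and put

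$$\mu^*:=\min_{a\in V_0}\big(q(a)+\mu(a)\big).$$

We add to $D$ a root $z_1$, a terminal $g_0$, and a terminal $g_v$ for every inner vertex $v$. The targets are terminals as well. With $M:=2s$, the undirected edges are:

- $(u,v)$ with cost $M\ell(v)$, for each arc $[u,v]$ of $D$;
- $(z_1,a)$ with cost $s+q(a)$ and $(a,g_0)$ with cost $M$, for $a\in V_0$;
- $(v,g_v)$ with cost $M$ and $(z_1,g_v)$ with cost $M\ell(v)+M$, for $v\in V_1$;
- $(z_1,t)$ with cost $M\ell(t)+1$, for $t\in V_2$.

**Lemma 7** This instance is gap-free, and $opt=K+\mu^*$, where

$$K:=s+M+\sum_{v\in V_1}M(\ell(v)+1)+\sum_{t\in V_2}M\ell(t).$$

**Proof:** Let $a$ attain $\mu^*$. Take the edges $(z_1,a)$ and $(a,g_0)$, and an arborescence of $D$ that spans the vertices reachable from $a$. Attach $g_v$ to $v$ if $v$ is reachable, and to the root otherwise. Attach the unreachable targets to the root. This tree costs $K+\mu^*$.

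For a target $t$, let $W_t$ be the set of vertices of $D$ from which $t$ can be reached, including $t$. We use the following weights, adding them if two cuts coincide.

| cut | $\{g_0\}$ | $\{g_0\}\cup V_0$ | $\{g_v\}$ | $\{g_v,v\}$ | $\{t\}$ | $W_t$ |
|---|---|---|---|---|---|---|
| weight | $M$ | $\mu^*$ | $M$ | $M\ell(v)$ | $M\ell(t)$ | $1$ |

They sum to $K+\mu^*$. It remains to check the loads.

- An arc into a start $a'$ has load at most $\mu^*+s-\mu(a')\le s+q(a')\le M$, which is at most its cost.
- An arc $[u,v]$ of $D$ enters no set $W_t$, so its load is $M\ell(v)$.
- The reverse of an arc $[v,v']$ of $D$ with $v\in V_1$ has load at most $M\ell(v)+s\le M\ell(v')$.
- An arc $[g_v,v]$ has load at most $s$.
- The arcs into $g_0$ and $g_v$, and the arcs $[z_1,t]$, have loads equal to their costs.

All other arcs enter the root and have no load. □

**Theorem 8** Let $0<\delta\le1$. Suppose that $opt$ can be computed in time $O(er^{1-\delta})$ for gap-free instances with polynomially bounded integer costs. This holds in particular if a strong bound can be computed in that time. Then:

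(a) In an acyclic digraph with $k$ vertices and $m\ge k$ arcs, the largest number of sinks reachable from one source can be found in time $O(mk^{1-\delta})$.

(b) Given two lists of $k$ vectors in $\{0,1\}^d$, one can decide in time $O(k^{2-\delta}d^3)$ whether some vector of the first is orthogonal to some vector of the second.

(c) A triangle in a graph with $k$ vertices can be detected with one call of the assumed algorithm, taking time $O(k^{3-\delta})$, and $O(k^2)$ further steps.

**Proof:** (a) Remove isolated vertices, and apply Lemma 7 with $q=0$. The level of a vertex is the length of a longest path ending in it.

(b) We may assume that no vector is zero. The starts are the vectors $a$ of the first list, with $q=0$. The inner vertices are the pairs $(j,0)$ and $(j,1)$ for $1\le j\le d$, and $a$ has arcs to all $(j,a_j)$. For each vector $b$ of the second list and each $j$ with $b_j=1$, there is a target $t_{b,j}$. It receives arcs from $(j,0)$ and from all $(i,1)$ with $i<j$ and $b_i=1$.

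This target is unreachable from $a$ exactly if $j$ is the first coordinate with $a_j=b_j=1$. So $\mu(a)$ counts the vectors $b$ that are not orthogonal to $a$, and an orthogonal pair exists exactly if $\mu^*<k$. The instance has $e=O(kd^2)$ and $r=O(kd)$.

(c) Take three copies $u_0,u_1,u_2$ of each vertex $u$, as a start, an inner vertex and a target. Add the arcs $[u_0,v_1]$ and $[u_1,v_2]$ whenever $u$ and $v$ are adjacent. Add $[u_0,v_2]$ whenever they are not, including the case $u=v$. Then $\mu(u_0)$ counts the edges at $u$ that lie in no triangle. With $q(u_0):=k-\deg(u)$, a triangle exists exactly if $\mu^*<k$. Here $e=O(k^2)$ and $r=O(k)$. □

The hardness of counting reachable vertices was studied by Borassi [2], and part (c) follows the pattern of the reductions to centrality problems in [1]. The new ingredient is Lemma 7. By [19], part (c) would turn a combinatorial algorithm for strong bounds with this running time into a combinatorial subcubic algorithm for Boolean matrix multiplication.

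We state Theorem 8 only as a reduction. In view of recently announced subexponential algorithms (see [11]), we do not base any claim on the exponential time hypotheses.

## 5 Concluding Remarks

We have shown that the last step from a good dual solution to the full directed cut bound is as hard as high-accuracy feasibility for general bounded linear programs. A stronger relaxation does not avoid this difficulty, and neither does a promise that the instance has no integrality gap. For the relaxation itself, the difficulty is already present with three terminals and unit costs.

Apart from Example 1, these results are reductions, not unconditional lower bounds. They concern exact values and inverse polynomial or smaller errors, so they do not exclude fast algorithms that come within a fixed percentage of $v(LP_C)$.

Two questions remain. The gap-free instances of Theorem 3 need costs of $O(\beta)$ bits, and we do not know whether constant costs suffice at the same size. These instances may also have fractional optimal solutions besides the integral ones. It would be interesting to know whether the reduction from linear programming survives the promise that $LP_C$ has a unique optimal solution, which is a tree.
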